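# On the Price of Nyström Approximation in Kernelized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Kernel-UCRL algorithm of Chowdhury and Gopalan can suffer linear regret under Nyström approximation, on problems where its stated guarantee is $\tilde O(\sqrt T)$. We then determine how much wider its confidence sets must be. If the trace of the approximation error is added to the log-determinant in the width, the smallest admissible coefficient is exactly $1$. If the width is instead multiplied by a factor, the smallest admissible factor is of order $(T/\ln T)^{1/4}$.

## I. INTRODUCTION

An agent that explores by optimism relies on its confidence sets. Once they exclude the true environment, it may abandon a good action and never collect the data that would reveal the mistake. In kernelized Markov decision processes (MDPs), the width of these sets is governed by the log-determinant of a kernel matrix that grows with every observation.

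Kernel approximation reduces the cost of working with this matrix. In each episode, the Kernel-UCRL algorithm of [1] samples a small dictionary of past observations and regresses on the resulting Nyström features. It takes its width from the log-determinant of the *approximate* kernel matrix. Lemma 1 and Theorem 1 of [1] state that these confidence sets are valid and that the regret guarantee of the exact algorithm is preserved.

The proof applies a martingale inequality to features chosen after the noise was observed. This looks harmless, because the dictionary is sampled from posterior variances, which do not involve the rewards. However, the dictionary consists of the agent's actions, and these do depend on the rewards. We show that resampling and optimism together can perform randomized coordinate descent on the noise vector. The noise of many observations ends up in a few features, whose log-determinant does not account for it.

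This paper determines the cost of that effect. Let $\Gamma$ be the approximate log-determinant and $\rho$ the trace of the approximation error.

- Theorem 1 gives linear regret, with Gaussian noise and polylogarithmic information gain, for every squared width of at most $\mathrm{polylog}(T)(1+\Gamma)+c\rho$ with $c<1$. Hence Lemma 1 and Theorem 1 of [1] are false as stated.
- Theorem 2 shows that a width that is an increasing function of $\Gamma$ alone must be at least of order $(T\Gamma/\ln T)^{1/4}$, for $\Gamma$ between a constant and $T/\ln T$.
- Theorem 3 shows that both bounds are sharp. In particular, $c=1$ suffices.

The Appendix shows that the failure persists when all episodes start from the same state.

## II. RELATED WORK

The model comes from [2], which builds on [3] and uses exact kernel matrices. The dictionary sampler is due to [4]. The width in [4] involves the sum of all approximate posterior variances, which dominates $\rho$, so our examples do not contradict that paper. Confidence intervals for sparse approximations under designs independent of the noise appear in [5]. The quantities $\Gamma$ and $\rho$ are also the complexity terms of the variational bound in [6].

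For exact regression, adaptive designs are known to force widths that grow with the dimension or the information gain [7, Exercise 20.2], [8], [9]. The regret caused by large widths is studied in [10]. The closest construction is that of [11], which defeats linear Thompson sampling with action sets fixed in advance. We borrow two ideas from it: the learner's own choices create the bias, and the final choice is between a good action and an uninformative one.

Those lower bounds are consistent with the self-normalized width of [12], evaluated on the features the learner uses. We show that for Nyström features this very width can be too small by a polynomial factor, and we find the factor. Our upper bound uses standard tools from [4], [12]. To our knowledge, its comparison of $\rho$ with $\Gamma$ is new.

## III. PROBLEM STATEMENT

An unknown MDP has state space $\mathcal S\subset\mathbb R^m$ of diameter $D$, action space $\mathcal A$ and episode length $H$. At $z=(s,a)$, the reward is $\overline R_\star(z)$ plus noise and the next state is $\overline P_\star(z)$ plus noise. The agent plays policies $\pi_1,\dots,\pi_\tau$ for a total of $T=\tau H$ steps. As in [1], the initial states $s_{1,1},s_{2,1},\dots$ are fixed in advance. With $V^\pi_h$ denoting the value of $\pi$ from period $h$, the regret is
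$$\mathcal R(T)=\sum_{l=1}^{\tau}\big[V^{\pi_\star}_1(s_{l,1})-V^{\pi_l}_1(s_{l,1})\big].$$

## IV. ASSUMPTIONS

We use the assumptions of [1].

**A. Value functions.** The expected optimal value of the next state is $L$-Lipschitz in the mean of its distribution. This holds if the optimal value functions from period $2$ onward are affine with gradient norm at most $L$. It is vacuous for $H=1$.

**B. Mean functions.** The reward kernel is $k_R(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ maps into the unit ball of a separable Hilbert space. We have $\overline R_\star=\langle\theta_\star,\phi\rangle$ with $\|\theta_\star\|\le B_R$. The information gain $\gamma_T$ is the supremum of $\frac12\ln\det(I+K/H)$ over kernel matrices $K$ of $T$ points. Likewise, $\overline P_\star$ has norm at most $B_P$ for a kernel $k_P\le1$ on pairs $(z,i)$, $1\le i\le m$.

**C. Noise.** The reward noise is conditionally $\sigma_R$-sub-Gaussian. The transition noise has independent $\sigma_P$-sub-Gaussian components of unit variance.

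Theorem 1 of [1] asserts $\mathcal R(T)=\tilde O(\sqrt T)$ with probability $1-\delta$ whenever $H$, $m$, $B_R$, $\sigma_R$, $LB_P$, $L\sigma_P$, $LD$ and both information gains are polylogarithmic in $T$.

## V. ALGORITHM

### A. Nyström Approximation

Fix $\varepsilon,\delta\in(0,1)$ and put
$$\chi=\frac{1+\varepsilon}{1-\varepsilon},\qquad c_\varepsilon=1+\frac1{\sqrt{1-\varepsilon}},\qquad \eta=\frac{6\chi\ln(12T/\delta)}{\varepsilon^2}.$$
We describe the reward model. The transition model is the same, with regularizer $mH$ in place of $H$.

Write $x_t=\phi(z_t)$ and $r_t=\langle\theta_\star,x_t\rangle+\xi_t$. Let $A_l=\sum x_tx_t^\top$ and $b_l=\sum r_tx_t$, where the sums run over observations before episode $l$. Let $\Pi_l$ be the orthogonal projection onto the span of the dictionary. The estimates of [1] are
$$\tilde V_l=\Pi_lA_l\Pi_l+HI,\qquad \tilde\mu_l(x)=x^\top\tilde V_l^{-1}\Pi_lb_l,\qquad \tilde\sigma_l^2(x)=Hx^\top\tilde V_l^{-1}x .$$
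Each past observation enters the dictionary independently with probability
$$p_{l,t}=\min\{1,\eta\,\tilde\sigma_{l-1}^2(x_t)\}.\tag{1}$$
Following [4], we use the previous episode's variance in (1), which avoids a circular definition.

Let $K_l$ and $\tilde K_l$ be the Gram matrices of the $x_t$ and of the $\Pi_lx_t$. Define
$$\Gamma_l=\ln\det(I+\tilde K_l/H),\qquad \rho_l=\operatorname{tr}(K_l-\tilde K_l)/H .$$

### B. Kernel-UCRL with a General Width

After drawing the dictionary, the algorithm chooses a width $\beta_l\ge0$. An MDP is *plausible* if its mean reward lies in the band $\tilde\mu_l\pm\beta_l\tilde\sigma_l$, its mean transition lies in the analogous Euclidean ball, and it satisfies Assumption A. The algorithm plays the best policy of the most favorable plausible MDP. Consider the widths
$$\beta_l^{(c)}=\frac{\sigma_R}{\sqrt H}\sqrt{2\ln(6/\delta)+\Gamma_l+c\rho_l}+c_\varepsilon B_R.\tag{2}$$
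The width of [1] is $\beta^{(0)}_l$.

For $H=1$, the algorithm maximizes $U_l(x)=\tilde\mu_l(x)+\beta_l\tilde\sigma_l(x)$ over the available features. Moreover,
$$\min\Big\{1,\frac{\eta\|x_t\|^2}{1+\|A_l\|}\Big\}\le p_{l,t}\le\eta\|x_t\|^2.\tag{3}$$
Section VI uses (1) only through (3), which also holds for exact posterior variances. All our results hold for every tie-breaking rule.

## VI. LOWER BOUNDS FOR KERNEL-UCRL UNDER NYSTRÖM APPROXIMATION

### A. The Hard MDPs

We take $H=m=B_R=\sigma_R=1$, $k_P=0$, and next states uniform on $\{-1,1\}$. Episode $l$ starts in state $l/T$. It remains to specify the *menu* $\phi(l/T,\mathcal A)$ of each episode. Each menu carries one independent reward noise variable. These variables are either all standard Gaussian or all uniform on $\{-1,1\}$.

Given $\bar c\in(0,1)$, fix an integer $q\ge300$ with
$$\sqrt{\bar c}\,(1+1/q)<1-15q^{-2},\tag{4}$$
and set
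$$J=q^{10},\quad \kappa=q^{-6},\quad C_q=4q^{13}+4,\quad w=C_q/\eta,\quad N=\lceil q^3/w\rceil .$$
Asymptotic notation refers to $T\to\infty$ with $q$ fixed. In particular, $w\le1/2$ for large $T$.

The free parameters are positive integers $n,Q$ and numbers $p\in(0,1]$, $\zeta>0$. Put $\alpha=p/\eta$ and $G=\alpha n$. We require $G\to\infty$ and $30\zeta QG\le1$.

The feature space has an orthonormal basis consisting of $e_1,\dots,e_n$, which span a subspace $E$, and the *anchors* $g_1,\dots,g_Q,f_1,\dots,f_J$. Let
$$\theta_\star=\bar f=J^{-1/2}\sum_{j\le J}f_j .$$
Let $\mathcal P_1,\dots,\mathcal P_Q$ be compact subsets of the unit ball of $E$. The menus come in four stages.

1. The singletons $\{\sqrt\alpha\,e_i\}$, called *seeds*, and $\{\sqrt w\,f\}$ for every anchor $f$.
2. For each $j\le Q$, the *probe* $\{\sqrt w(g_j+\zeta u):u\in\mathcal P_j\}$.
3. For each $j\le J$, $N$ copies of $\{\sqrt w(f_j+\kappa u):u\in E,\ \|u\|=1\}$.
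4. The menu $\{0,\bar f\}$ in all remaining episodes.

The seeds contribute the pure noise vector $v=\sqrt\alpha\sum_i\xi_ie_i$ to $b_l$. Stage 2 brings $v$ into the span of the dictionary. Stage 3 converts it into a negative bias on the good action $\bar f$.

We first analyze *compliant* learners, defined by the following conditions.

- The dictionaries are sampled with probabilities satisfying (3).
- Each menu of Stages 1–3 is used once, stage by stage. The order within a stage may be adaptive, except that probes with different sets $\mathcal P_j$ come in the listed order.
- The chosen point maximizes $U_l$ over its menu up to an error $\sqrt w\zeta^2$, for some $\beta_l\in[0,\sqrt{\bar cG}]$.
- In Stage 4, only $0$ is played.

The freedom in the order and the permitted error are needed only in the Appendix.

### B. Regret of Kernel-UCRL

**Lemma 1.** *For a compliant learner, every nonzero observation other than a seed lies in every later dictionary. Each seed is sampled with probability in $[p/C_q,\,p]$. With probability $1-o(1)$, in all episodes,*
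$$\rho_l\le G,\qquad \Gamma_l=O(1+pG+Q/\eta),$$
*where the constant depends only on $q$.*

*Proof.* Stages 1, 2 and 3 contribute at most $1$, $2w(1+Q\zeta^2)\le2$ and $2wNJ\le4q^{13}$ to $\|A_l\|$. Thus $1+\|A_l\|\le C_q$. Nonzero observations other than seeds have squared norm in $[w,2w]$, so (3) gives the claims about sampling. Only seeds contribute to $\rho_l$, so $\rho_l\le\alpha n=G$.

The number $X$ of seeds in a dictionary satisfies $\mathbb E\,2^X\le e^{pn}$. Hence $\mathbb P(X\ge2pn+\eta)\le2^{-\eta}\le T^{-4}$, and we take a union bound over episodes. There are $J+2Q+JN=O(\eta+Q)$ other nonzero observations. Since $\alpha\le1/\eta$,
$$\Gamma_l\le\operatorname{tr}(\Pi_lA_l\Pi_l)\le\alpha\operatorname{rank}\Pi_l+2w\cdot O(\eta+Q)\le 2pG+O(1+Q/\eta).\qquad\blacksquare$$

Fix an episode after Stage 1 and drop the index $l$. Every nonzero observation other than a seed has the form $\sqrt w(f+y_t)$, with $f$ an anchor and $y_t\in E$. Let $\mathcal T_f$ index the past observations with anchor $f$, and put
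$$d_f=1+w|\mathcal T_f|,\qquad \bar y_f=\frac w{d_f}\sum_{t\in\mathcal T_f}y_t.$$
By Lemma 1, the range of $\Pi$ contains all anchors and all $y_t$. In particular, $\Pi$ preserves $E$. Define positive semidefinite operators on $E$ by
$$e^\top S_fe=\min_{s\in\mathbb R}\Big\{s^2+w\sum_{t\in\mathcal T_f}(s+\langle y_t,e\rangle)^2\Big\},\qquad S=I+\alpha\Pi|_E+\sum_fS_f.\tag{5}$$
For $x=x_E+\sum_fx_ff$ with $x_E\in E$, write $x^\sharp=x_E-\sum_fx_f\bar y_f$. Since $\sum_f\|\bar y_f\|^2\le J\kappa^2+Q\zeta^2\le1$, we have $\|x^\sharp\|\le2\|x\|$. Finally, let $h=S^{-1}(\Pi b)^\sharp$.

**Lemma 2.** *For a compliant learner,*
$$\tilde\mu(x)=\langle x^\sharp,h\rangle+\sum_f\frac{x_fb_f}{d_f},\qquad \tilde\sigma^2(x)=\|x^\sharp\|^2_{S^{-1}}+\sum_f\frac{x_f^2}{d_f}.\tag{6}$$
*From a menu $\{\sqrt w(f+su):u\in\mathcal P\}$ of Stage 2 or 3, it picks $u$ with*
$$\langle h,u\rangle\ge\max_{u'\in\mathcal P}\langle h,u'\rangle-3s\sqrt{Gd_f}.\tag{7}$$

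*Proof.* Consider a vector $e+\sum_fs_ff$ with $e\in E$, and put $s_f'=s_f+\langle\bar y_f,e\rangle$. Completing the square shows that the quadratic form of $\tilde V$ at this vector is $e^\top Se+\sum_fd_fs_f'^2$. Its inner product with $x$ is $\langle x^\sharp,e\rangle+\sum_fx_fs_f'$. Inverting this block-diagonal form gives (6).

On the menu, $\|(f+su)^\sharp\|\le2s$ and $S\succeq I$. So $\tilde\sigma^2(f+su)\in[1/d_f,\,1/d_f+4s^2]$, and $\tilde\sigma(f+su)$ varies by at most $2s^2\sqrt{d_f}$. The mean $\tilde\mu(f+su)$ is a constant plus $s\langle h,u\rangle$. The loss in $\langle h,u\rangle$ is therefore at most $2s\sqrt{Gd_f}+\zeta^2/s$. Since $\zeta\le s$ and $Gd_f\ge1$, (7) follows. $\blacksquare$

Write $b=v+b'+b''$, where $b'$ comes from the anchors $g_j$ and $b''$ from the anchors $f_j$. Then $\Pi b=\Pi v+b'+b''$. Let $\mathcal E$ be the event on which:

- $\|v\|=(1+o(1))\sqrt G$;
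- the $2Q$ noise variables with anchors $g_j$ have total absolute value at most $QG$;
- $\|b''\|\le G^{1/4}$ in every episode.

The first two conditions hold with probability $1-o(1)$, by the law of large numbers and Markov's inequality. So does the third, by Doob's inequality, because $b''$ is a vector of norm at most $C_q$ plus a martingale of second moment $O(1)$. Rewards with anchors $g_j$ have mean zero, so on $\mathcal E$,
$$\|(b')^\sharp\|\le2\zeta QG\le1.\tag{8}$$

**Lemma 3.** *On $\mathcal E$, the vector $u_j$ that a compliant learner chooses in the $j$-th probe maximizes $\langle\Pi v,u\rangle$ over $\mathcal P_j$ up to an error $30\zeta QG$.*

*Proof.* During Stage 2, $S_{f_i}=0$ and $(b'')^\sharp=0$. Taking $s=0$ in (5) gives $\|S_{g_i}\|\le\zeta^2$. Operators that dominate $I$ satisfy $\|S^{-1}-S_0^{-1}\|\le\|S-S_0\|$. With $S_0=I+\alpha\Pi|_E$ and (8), this gives
$$\|h-\Pi v/(1+\alpha)\|\le Q\zeta^2\|v\|+2\zeta QG\le4\zeta QG .$$
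Apply (7) with $s=\zeta$ and $d_f\le2$. The total error is at most $(1+\alpha)(8\zeta QG+3\zeta\sqrt{2G})\le30\zeta QG$. $\blacksquare$

**Lemma 4.** *Suppose that the learner is compliant, that $\mathcal E$ holds, and that*
$$\operatorname{dist}\big(v,\operatorname{span}(u_1,\dots,u_Q)\big)=o(\sqrt G).\tag{9}$$
*Then, for large $T$, in every episode of Stage 4,*
$$\tilde\mu(\bar f)+\sqrt{\bar cG}\,\tilde\sigma(\bar f)\le-1 .$$

*Proof.* By Lemma 1 and (9), $\|v-\Pi v\|=o(\sqrt G)$ in all episodes after Stage 2. Let $\hat v=v/\|v\|$. We show by induction that every $u$ chosen in Stage 3 satisfies
$$\|u-\hat v\|\le10q^{-2}.\tag{10}$$

Consider an episode of Stage 3 or 4, and assume (10) for all earlier choices. Taking $s=-\kappa\langle\hat v,e\rangle$ in (5) gives
$$\|S_{f_j}\|\le\kappa^2(1+w+100\,wNq^{-4})\le3\kappa^2 .$$
Hence $\|S-I\|\le3J\kappa^2+\alpha+Q\zeta^2=3q^{-2}+o(1)$. Using (8),
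$$\|h-v\|\le\|\Pi v-v\|+\|S-I\|\|v\|+1+2G^{1/4}\le4q^{-2}\|v\|.\tag{11}$$
So $\|h\|\ge\sqrt G/2$, and $\hat h=h/\|h\|$ is within $8q^{-2}$ of $\hat v$. In Stage 3, (7) and $d_f\le2q^3$ give
$$\|u-\hat h\|^2=\frac{2(\|h\|-\langle h,u\rangle)}{\|h\|}\le12\kappa\sqrt{2q^3}\le q^{-4}.$$
This proves (10) for the new choice.

In Stage 4, $d_{f_j}=1+w+wN\ge q^3$. By (10),
$$\|\bar y_{f_j}/\kappa-\hat v\|\le10q^{-2}+2q^{-3}\le11q^{-2}.$$
Since $\sqrt J\kappa=1/q$, we obtain $\bar f^\sharp=-\bar u/q$ for a vector $\bar u$ with $\|\bar u\|\le1$ and $\|\bar u-\hat v\|\le11q^{-2}$. Now (6) and (11) give
$$\tilde\mu(\bar f)\le G^{1/4}-\frac{1-15q^{-2}}q\|v\|,\qquad \tilde\sigma(\bar f)\le\sqrt{q^{-2}+q^{-3}}\le\frac{1+1/q}{q}.$$
The claim follows from (4) and $G\to\infty$. $\blacksquare$

**Theorem 1 (The trace term is necessary).** *Fix $c\in[0,1)$ and $k\ge0$. For all large $T$ there is an MDP with $H=B_R=1$, standard Gaussian reward noise and $\gamma_T=O((\ln T)^{3k+5})$ on which the following holds. Kernel-UCRL with any widths satisfying*
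$$\beta_l^2\le(\ln T)^k(1+\Gamma_l)+c\rho_l$$
*has $\mathcal R(T)\ge T/2$ with probability $1-o(1)$.*

*Proof.* Take $\bar c=(1+c)/2$ and $\Lambda=(\ln T)^{k+1}$, and set
$$p=1/\Lambda,\qquad n=\lceil\eta\Lambda^3\rceil,\qquad Q=\lceil\eta\Lambda\rceil,\qquad \zeta=1/(30Q^3G).$$
Let every $\mathcal P_j$ be the unit sphere of $E$. Then $G\sim\Lambda^2$, and Lemma 1 gives $\Gamma_l=O(\Lambda)$. The kernel has rank $O(n)$, so $\gamma_T=O(n\ln T)$.

We first verify (9) for a compliant learner. Let $v_0=v$, and let $v_j$ be the component of $v$ orthogonal to $u_j$. At the $j$-th probe, the range of $\Pi$ contains the sampled seeds and, if $j>1$, the vector $u_{j-1}$. Therefore
$$\|v-\Pi v\|^2\le\sum_{i\text{ not sampled}}\langle v_{j-1},e_i\rangle^2=:Z_j^2\|v_{j-1}\|^2,$$
where $Z_j\in[0,1]$, and $Z_j=0$ if $v_{j-1}=0$. By Lemma 1, $\mathbb E[Z_j^2\mid\text{past}]\le1-p/C_q$.

On $\mathcal E$, Lemma 3 gives
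$$\big\|\Pi v-\|\Pi v\|u_j\big\|^2=2\|\Pi v\|\big(\|\Pi v\|-\langle\Pi v,u_j\rangle\big)\le2\|v\|/Q^2 .$$
Thus $\|v_j\|\le Z_j\|v_{j-1}\|+\sqrt{2\|v\|}/Q$, and
$$\|v_Q\|\le\|v\|\prod_jZ_j+\sqrt{2\|v\|}.$$
Since $\mathbb E\prod_jZ_j^2\le e^{-pQ/C_q}\to0$, (9) holds with probability $1-o(1)$.

Now run Kernel-UCRL until the first episode in which it would use a width above $\sqrt{\bar cG}$ or play $\bar f$. From that decision on, replace it by any compliant learner. The resulting learner is compliant, so the conclusions of Lemmas 1 and 4 hold with probability $1-o(1)$.

On that event, the replacement never happens. Indeed, $\beta_l^2\le o(G)+cG\le\bar cG$ in every episode, and $U_l(\bar f)<0=U_l(0)$ in Stage 4. Stage 4 has at least $T/2$ episodes, each with regret $1$. $\blacksquare$

With discrete noise, three probes suffice to recover $v$, which gives a stronger bound on the width.

**Theorem 2 (Widths without the trace term).** *There is an absolute constant $C_0$ with the following property. For all large $T$ and every $\Lambda\in[1,T/\eta]$, there is an MDP with $H=B_R=1$ and reward noise uniform on $\{-1,1\}$ on which Kernel-UCRL has $\mathcal R(T)\ge T/2$ with probability $1-o(1)$, provided that*
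$$\beta_l^2\le\tfrac17\sqrt{T\Lambda/\eta}\quad\text{whenever}\quad\Gamma_l\le C_0\Lambda .$$

*Proof.* Take $\bar c=1/2$, $q=300$, $n=\lfloor T/3\rfloor$, $p=\sqrt{\eta\Lambda/T}$ and $Q=3$. Then $G\sim\frac13\sqrt{T\Lambda/\eta}$ and $pG\le\Lambda$. Lemma 1 gives $\Gamma_l\le C_0\Lambda$ for an absolute constant $C_0$, and then $\beta_l^2\le\bar cG$.

Let $e'$ be the unit vector in the direction of $\sum_{i=2}^n2^{-i}e_i$, and let $\Pi_0$ project onto $\operatorname{span}(e_1,e')$. For $\omega\in\{-1,1\}^n$, put $\bar\omega=\Pi_0\omega/\|\Pi_0\omega\|$.

The map $\omega\mapsto\bar\omega$ is injective. Indeed, if $\Pi_0\omega=t\,\Pi_0\omega'$ with $t>0$, the first coordinate forces $t=1$ and $\omega_1=\omega_1'$. Then $\sum_{i\ge2}2^{-i}(\omega_i-\omega_i')=0$, so $\omega=\omega'$. Hence
$$\Delta=\min_{\omega\ne\omega'}\big(1-\langle\bar\omega,\bar\omega'\rangle\big)\in(0,2].$$
Choose $\zeta$ so that $30\zeta QG=\sqrt\alpha\Delta/5$, and set
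$$\mathcal P_1=\{e_1\},\qquad\mathcal P_2=\{e'\},\qquad\mathcal P_3=\Big\{u_\omega=\tfrac12\bar\omega+\tfrac{\Delta}{8n}\,\omega:\ \omega\in\{-1,1\}^n\Big\}.$$

Write $v=\sqrt\alpha\,\xi$ with $\xi\in\{-1,1\}^n$. At the third probe, every $\bar\omega$ lies in the range of $\Pi$, so
$$\langle\Pi v,\bar\omega\rangle=\sqrt\alpha\,\|\Pi_0\xi\|\,\langle\bar\xi,\bar\omega\rangle .$$
Also $\|\Pi_0\xi\|\ge1$ and $|\langle\Pi v,\omega\rangle|\le\sqrt\alpha\,n$. For $\omega\ne\xi$, it follows that
$$\langle\Pi v,u_\xi-u_\omega\rangle\ge\sqrt\alpha\Delta/2-\sqrt\alpha\Delta/4>30\zeta QG .$$
By Lemma 3, $u_3=u_\xi$ on $\mathcal E$. Thus $v\in\operatorname{span}(u_1,u_2,u_3)$, and (9) holds. Stages 1–3 last $T/3+O(\eta)$ episodes, and the replacement argument from Theorem 1 completes the proof. $\blacksquare$

## VII. ANALYSIS OF KERNEL-UCRL WITH THE TRACE TERM

### A. Matching Upper Bounds

We use two known inequalities.

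*Self-normalized bound* ([12]; see [13] for Hilbert spaces). Let $V_l=A_l+HI$ and $W_l=\sum\xi_tx_t$. With probability at least $1-\delta/6$, for all $l$,
$$\|W_l\|^2_{V_l^{-1}}\le\sigma_R^2\big(2\ln(6/\delta)+\ln\det(I+K_l/H)\big).\tag{12}$$

*Matrix Bernstein inequality* [14]. Let $Y_t$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_t\|\le R$ and $\|\sum\mathbb EY_t^2\|\le R$. For $\varepsilon\le1$,
$$\mathbb P\Big(\Big\|\sum Y_t\Big\|\ge\varepsilon\Big)\le2d\,e^{-\varepsilon^2/(3R)}.$$

Let $\sigma_l^2(x)=Hx^\top V_l^{-1}x$ denote the exact posterior variance.

**Theorem 3 (The trace term is sufficient).** *Let $H\ge1$, let actions be chosen by any adaptive rule, and let the sampling probabilities be at least those in (1). With probability at least $1-\delta/3$, for all $l\le\tau$ and all $x$:*

*(a) $|\langle\theta_\star,x\rangle-\tilde\mu_l(x)|\le\beta^{(1)}_l\tilde\sigma_l(x)$;*

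*(b) $\chi^{-1}\sigma_l^2(x)\le\tilde\sigma_l^2(x)\le\chi\sigma_l^2(x)$ and $\Gamma_l+\rho_l\le2(1+\chi)\gamma_T$;*

*(c) $\rho_l\le\sqrt{2\chi^3T(1+\Gamma_l)/\eta}$.*

*Proof.* We drop the index $l$ and ignore zero features. Let $\mathcal D$ be the dictionary, $\Pi^\perp=I-\Pi$ and $\ell_t=x_t^\top V^{-1}x_t$.

(b) We follow the induction of [4]. The variance comparison is trivial in episode $1$. If it holds in episode $l-1$, then, since $V_{l-1}\preceq V_l$ and $H\ge1$,
$$p_t\ge\min\{1,\eta\ell_t/\chi\}.\tag{13}$$
Condition on the past, and apply the matrix Bernstein inequality on the span of the observations to
$$Y_t=(\mathbf 1\{t\in\mathcal D\}/p_t-1)\,V^{-1/2}x_tx_t^\top V^{-1/2}.$$
Terms with $p_t=1$ vanish, and (13) allows $R=\chi/\eta$. Except with probability $\delta/(72T)$, the operator $\hat V=HI+\sum_{t\in\mathcal D}x_tx_t^\top/p_t$ therefore satisfies
$$(1-\varepsilon)V\preceq\hat V\preceq(1+\varepsilon)V .$$

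Now $\hat V=\Pi\hat V\Pi+H\Pi^\perp$ and $\tilde V=\Pi V\Pi+H\Pi^\perp$. Compressing the last display by $\Pi$ shows that it also holds with $\tilde V$ in place of $V$. Hence $\chi^{-1}V\preceq\tilde V\preceq\chi V$, which completes the induction. Compressing by $\Pi^\perp$ gives
$$\|\Pi^\perp A\Pi^\perp\|\le H/(1-\varepsilon).\tag{14}$$
We also have
$$\|\Pi^\perp x_t\|^2/H\le\tilde\sigma^2(x_t)/H\le\chi\ell_t.\tag{15}$$
Both $\Gamma$ and $\sum_t\ell_t$ are at most $\ln\det(I+K/H)\le2\gamma_T$. This proves (b).

(a) For $\tilde\theta=\tilde V^{-1}\Pi b$,
$$\tilde V(\tilde\theta-\theta_\star)=\Pi W+\Pi A\Pi^\perp\theta_\star-H\theta_\star .$$
By (14) and $\|\tilde V^{-1/2}\Pi A^{1/2}\|\le1$, the last two terms together have $\tilde V^{-1}$-norm at most $\sqrt Hc_\varepsilon B_R$. The first term satisfies, for every $\Pi$,
$$\|\Pi W\|^2_{\tilde V^{-1}}=\max_{y\in\operatorname{ran}\Pi}\big(2\langle y,W\rangle-y^\top Vy\big)\le\|W\|^2_{V^{-1}}.$$
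Concavity of $\ln\det$ and $K\succeq\tilde K$ give
$$\ln\det(I+K/H)\le\Gamma+\operatorname{tr}\big[(HI+\tilde K)^{-1}(K-\tilde K)\big]\le\Gamma+\rho .$$
Now (12) and the Cauchy–Schwarz inequality give (a).

(c) Let $\mathcal I=\{t:p_t<1\}$ and $X=\sum_{t\in\mathcal I\cap\mathcal D}\ell_t$, and condition on the past. By (13), each summand is at most $\chi/\eta$, and
$$\mathbb EX\ge(\eta/\chi)\sum_{t\in\mathcal I}\ell_t^2 .$$
Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\mathbb Ee^{-\eta X/\chi}\le e^{-\eta\,\mathbb EX/(2\chi)}$. So $X\ge\mathbb EX/2-1$, except with probability $e^{-\eta/\chi}\le\delta/(12T)$.

The operator $A_{\mathcal D}=\sum_{t\in\mathcal D}x_tx_t^\top$ is dominated by both $A$ and $\Pi A\Pi$. Therefore
$$X\le\operatorname{tr}\big[A_{\mathcal D}(A_{\mathcal D}+HI)^{-1}\big]\le\ln\det(I+A_{\mathcal D}/H)\le\Gamma .$$
Thus $\sum_{t\in\mathcal I}\ell_t^2\le2\chi(1+\Gamma)/\eta$. Only indices in $\mathcal I$ contribute to $\rho$, so (15) and the Cauchy–Schwarz inequality give (c).

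The failure probabilities sum to at most $\delta/6+\delta/72+\delta/12<\delta/3$. $\blacksquare$

### B. Interpretation of the Bounds

*The threshold in (2) is exactly $c=1$.* For $c<1$ and large $T$, the width $\beta_l^{(c)}$ satisfies the hypothesis of Theorem 1 with $k=1$ and a slightly larger $c$. It therefore gives linear regret, although $\gamma_T$ is polylogarithmic. For $c=0$, this contradicts Theorem 1 of [1]. It also contradicts Lemma 1 of [1], because $U_l(\bar f)<0$ while $\langle\theta_\star,\bar f\rangle=1$.

For $c=1$ and $H=1$, optimism, Theorem 3 and the standard bound $\sum_l\sigma_l^2(x_l)\le4\gamma_T$ give
$$\mathcal R(T)\le4\Big(\sigma_R\sqrt{2\ln(6/\delta)+2(1+\chi)\gamma_T}+c_\varepsilon B_R\Big)\sqrt{\chi T\gamma_T}.$$
For general $H$, parts (a) and (b) supply what the regret argument of [1] takes from its Lemma 1. They also apply to transitions, with $mH$ and $mT$ in place of $H$ and $T$.

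*The multiplicative price is $(T/\ln T)^{1/4}$.* By part (c),
$$\beta_l^{(1)}\le\big(1+(2\chi^3T/\eta)^{1/4}\big)\beta_l^{(0)},$$
so multiplying the width of [1] by this factor makes it valid. By Theorem 2 with $\Lambda=1$, a sufficiently small constant times this factor gives linear regret. Other values of $\Lambda$ match part (c), up to constants, throughout the range $1\lesssim\Gamma\lesssim T/\eta$.

*The loss is due entirely to the approximation.* In the MDPs of Section VI, all actions within a menu of Stages 1–3 have the same mean. Valid confidence bands therefore give zero regret. In particular, with probability at least $1-\delta/3$, the width $\beta^{(0)}_l$ gives zero regret when every observation is kept in the dictionary.

## VIII. CONCLUSIONS

A dictionary can reproduce every posterior variance up to a constant factor while its log-determinant badly understates the noise in the estimate. The trace term corrects this. It requires only the kernel diagonal and the Nyström features, and its coefficient cannot be lowered.

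Our lower bounds concern Kernel-UCRL with general widths, rather than all algorithms. They use purpose-built kernels, and they are asymptotic with very large constants. They say nothing against the posterior sampling or Fourier feature results of [1].

Theorem 2 uses discrete noise and exponentially small separations between features. Under Gaussian noise, the proof of Theorem 1 with $\Lambda=(T/4\eta)^{1/3}$ rules out multipliers $o((T/\ln T)^{1/6})$. We do not know whether the Gaussian exponent is also $1/4$.

## APPENDIX

Here the exploration bonus for transitions leads the agent through the stages, so the initial state need not vary.

**Theorem 4 (A single initial state).** *For all large even $T$, there is an MDP with $H=m=2$ and a single initial state that satisfies Section IV, with all the quantities listed at the end of that section polylogarithmic in $T$. On it, Kernel-UCRL with the widths of [1] has $\mathcal R(T)=\Omega(T/\sqrt{\ln T})$ with probability $1-o(1)$.*

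*Proof.* In the actual MDP, all rewards and reward features below are multiplied by $\sqrt2$. Up to this common factor, the reward model is then that of $H=\sigma_R=1$, with $2\eta$ in place of $\eta$.

**Construction.** Take the menus of Theorem 1 with $k=1$ and $c=0$, so that $G\sim(\ln T)^4$. Let $\mathcal X$ be their feature space, and add orthonormal directions $\psi_0,\psi_1,\psi_2$. Add a Stage 0 consisting of $n$ copies of the menu $\{-\psi_0/8\}$. For a large constant $r$, put
$$B_R=B=(\ln T)^{7/4},\quad \mu_0=\frac B{16},\quad Y=T^3,\quad Y'=Y(\ln T)^r,\quad B_P=\frac{3Y}{8c_\varepsilon^2},\quad L=\frac{c_\varepsilon B}Y .$$

The states are the initial state $s_0=(0,Y')$ and the points $(s',s'')\in(\{-1\}\cup[1,Y])\times\{-1,1\}$. The true next state is always uniform on $\{-1,1\}^2$.

The action set is the disjoint union of the menus of Stages 0–3, together with two *final* actions. At $s_0$, a menu action has its usual reward feature, and the final actions have features $\psi_0/8$ and $\psi_0/8+\sqrt w\bar f$. At any other state, every action has feature
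$$y(s)=\frac{s'}{2Y}\psi_1+\frac{s''}{2Y'}\psi_2 .$$
Let $\theta_\star=\bar f+\frac B2\psi_0+2(\mu_0+\sqrt w)\psi_2$, which has norm at most $B$. The optimal value in period $2$ is $(\mu_0+\sqrt w)s''/Y'$ at every state, including $s_0$. So Assumption A holds.

The kernel $k_P$ equals $\nu_i^2$ on the first output coordinate at $s_0$, when both actions belong to the same menu of Stage $i$. It is zero otherwise. Here
$$(3\nu_0,3\nu_1,3\nu_2,3\nu_3)=(2.05,\ 1.009,\ 1.006,\ 1.003).$$
Both kernels have polylogarithmic rank, and $LB_P$ and $LD$ are polylogarithmic.

We show that the algorithm uses each menu of Stage 0 once, complies in Stages 1–3, and then plays $\psi_0/8$ forever. As in Theorem 1, we analyze the process that is forced to follow this schedule from its first departure, and show that no departure occurs.

**Estimates.** Under the schedule, the reward model splits into the orthogonal blocks $\mathcal X$, $\operatorname{span}(\psi_0)$ and $\operatorname{span}(\psi_1,\psi_2)$, and (3) holds within each block. With probability $1-o(1)$, the following hold in all episodes.

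1. By Lemma 1, $\Gamma_l=O((\ln T)^2)$, since the two new blocks add only $O(\ln T)$. So $\beta_l=(1+o(1))c_\varepsilon B\le\sqrt{G/2}$.
2. By Doob's inequality, the $\mathcal X$-component of $b_l$ has norm at most $\sqrt G(\ln T)^{1/8}$. Hence $|U_l(x)|=o(B)$ for all $x\in\mathcal X$ with $\|x\|^2\le2w$.
3. Suppose there are $j$ observations along $\psi_0$. If none is in the dictionary, $\tilde\mu_l(\psi_0/8)=0$. Otherwise,
$$\tilde\mu_l(\psi_0/8)=\frac{j\mu_0}{j+64}+O(\sqrt{\ln T}),\qquad\tilde\sigma_l^2(\psi_0/8)=\frac1{j+64}.$$
After Stage 0, the second case always applies, since the first has probability at most $e^{-\eta}$ per episode.
4. The observed features $y(s)$ have norm at most $1/Y$. Hence $|\tilde\mu_l(y)|\le\|y\|/T$ and $(1-1/T)\|y\|\le\tilde\sigma_l(y)\le\|y\|$ on $\operatorname{span}(\psi_1,\psi_2)$.

The transition dictionary contains every nonzero observation, since each has variance at least $1/10$. The transition standard deviation $\tilde\sigma_P$ is therefore $\nu_i$ for an unused menu, $\nu_i/\sqrt{1+\nu_i^2/4}$ for a used menu, and $0$ for a final action. Also $\|\tilde\mu_P\|\le1$, and the transition width is $\beta_P=c_\varepsilon B_P+O(\sqrt T)$.

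**Optimistic values.** Put $\iota=B(\ln T)^{-r}$. We claim that the optimistic value of a first action with feature $x$ is within $O(\iota)$ of its *score*
$$U_l(x)+\frac{3\beta_l}{16c_\varepsilon}\tilde\sigma_P=U_l(x)+(3+o(1))\mu_0\tilde\sigma_P .$$
Let $U^*=O(B)$ be the largest value of $U_l$ at $s_0$.

For the upper bound, consider any plausible MDP. Its mean next state has norm at most $1+\beta_P\tilde\sigma_P\le Y/2$. Since $s''\ge-1$ on $\mathcal S$, it moves to $s_0$ with probability $O(Y/Y')$, which contributes $O(\iota)$. At any other state, item 4 bounds its reward by $(\beta_l+1/T)(s'+3)/(2Y)$. Taking expectations gives the upper bound.

For the lower bound, shift the true transitions by $\tilde\mu_P+(\beta_P\tilde\sigma_P,0)$. Use the rewards $U_l$ at $s_0$, and at other states use
$$(\beta_l-C\iota)\frac{s'}{2Y}+U^*\frac{s''}{Y'} .$$
Since $\|y(s)\|\ge1/(2Y)$, item 4 places these rewards in the band when $C$ is a large constant. The optimal value in period $2$ is then affine on all of $\mathcal S$, with gradient norm at most $L$. This MDP is plausible and attains the score up to $O(\iota)$, which proves the claim.

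Because $\zeta$ is inverse polylogarithmic, we can choose $r$ so that the algorithm maximizes the score up to an error $\sqrt w\zeta^2$.

**The schedule is followed.** By item 3, $\tilde\mu_l(\psi_0/8)\le(1+o(1))\mu_0$. An unused Stage 0 action therefore scores at least $(1.05-o(1))\mu_0$, and it beats both final actions by $(0.05-o(1))\mu_0$. It also beats the used Stage 0 actions and, by item 2, all actions of Stages 1–3. So Stage 0 is completed first.

After that, the scores in units of $\mu_0$ are as follows, up to $o(1)$.

| Action | Score |
|---|---|
| Unused menu of Stage 1, 2, 3 | $1.009,\ 1.006,\ 1.003$ |
| Final action | $1$ |
| Used menu of Stages 1–3 | below $0.996$ |
| Used menu of Stage 0 | below $0.95$ |

Each menu is thus used once, stage by stage. The transition bonus is constant within a menu, so the choices are compliant. The proof of Theorem 1 gives (9), and Lemma 4 gives $U_l(\bar f)\le-1$ after Stage 3. Since $U_l$ is sublinear,
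$$U_l(\psi_0/8+\sqrt w\bar f)\le U_l(\psi_0/8)-\sqrt w .$$
The algorithm therefore plays $\psi_0/8$ in all remaining episodes. It loses $\sqrt w=\Omega(1/\sqrt{\ln T})$ in each. $\blacksquare$

## REFERENCES

[1] S. R. Chowdhury and A. Gopalan, "On online learning in kernelized Markov decision processes," arXiv:1911.01871, 2019.

[2] S. R. Chowdhury and A. Gopalan, "Online learning in kernelized Markov decision processes," *AISTATS*, 2019.

[3] I. Osband and B. Van Roy, "Model-based reinforcement learning and the eluder dimension," *NeurIPS*, 2014.

[4] D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco, "Gaussian process optimization with adaptive sketching: Scalable and no regret," *COLT*, 2019.

[5] S. Vakili, J. Scarlett, D. Shiu and A. Bernacchia, "Improved convergence rates for sparse approximation methods in kernel-based learning," *ICML*, 2022.

[6] M. Titsias, "Variational learning of inducing variables in sparse Gaussian processes," *AISTATS*, 2009.

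[7] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[8] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[9] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

[10] W. Wang and X. Zhang, "On the suboptimality of GP-UCB under polynomial effective optimism," arXiv:2312.01386.

[11] N. Hamidi and M. Bayati, "On frequentist regret of linear Thompson sampling," arXiv:2006.06790.

[12] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[13] J. Whitehouse, Z. S. Wu and A. Ramdas, "On the sublinear regret of GP-UCB," *NeurIPS*, 2023.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.
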